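# A short proof, with a correction, of the convergence rates for local linear–additive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Song and Liu (2014) stated four asymptotic properties of two estimators that combine a kernel estimator with the local additive estimator. We give a short, self-contained treatment in which the local additive estimator is computed by smooth backfitting. We use their smoothness and bandwidth conditions, together with a nonnegative kernel, a bounded conditional variance and a bounded window. Three of the four properties are proved as stated. The remaining one, the convergence rate under a bounded penalty, is false as stated. We prove, in every dimension, that it holds if and only if the penalty times a deterministic nonadditivity bias is of the order of that rate. The tools are a count of design points in small cells, a least squares inequality and second moment bounds.

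*AMS subject classifications:* 62G08, 62H99.

*Keywords:* Multiple nonparametric regression; Local additive estimation; Local linear–additive estimation; Smooth backfitting.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model

$$Y=r(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \operatorname{Var}(\varepsilon\mid X)=\sigma^2(X),\tag{1.1}$$

where $X$ has density $f$ on $[-1,1]^p$. A local linear fit needs no structure in $r$, but its variance grows quickly with $p$. An additive fit has one-dimensional variance, but it is biased unless $r$ is additive. Studer, Seifert and Gasser [11] interpolated between the two by a penalty. Park and Seifert [8] instead fitted an additive model in a window of half-width $\eta$ around the point of interest. Lin, Song and Liu [5] joined these ideas by shrinking a local linear or Nadaraya–Watson (N-W) fit towards the local additive fit, with penalty $\lambda\eta$. Their Theorem 1 describes the result for small, bounded and large penalties.

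The proof in [5] is brief because its hard step, the rate of the local additive estimator, is quoted from [8]. That paper applies the smooth backfitting theory of Mammen, Linton and Nielsen [6] to a sequence of rescaled designs. The theory in [6] rests in turn on alternating projections and on convergence of the empirical backfitting operator. Hiabu, Mammen and Meyer [1] simplified it, but still use compact operators and angles between subspaces. Sharper expansions for a fixed domain and an additive $r$ are given in [2, 4].

In this paper we prove the rates directly, without using any of these results. The argument has three features:

(1) The bandwidth condition of [5] puts enough observations in every small cell of the window. The additive least squares problem is therefore uniformly well conditioned, and no limiting operator is needed.

(2) We compare the local additive estimator with the population additive projection on the window. This handles additive and nonadditive functions, and interior and boundary points, in one calculation.

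(3) The two matrices in the local linear–additive estimator are proportional. Both estimators of [5] are thus scalar convex combinations, and one proof serves for both.

The second feature also shows that Theorem 1(2) of [5] cannot be proved as printed, because it omits a bias term. We give a counterexample, and we prove that part in exactly the cases in which it is true.

Several ingredients are borrowed. The projection view of smooth backfitting is from [6, 7], and its expression through a pointwise design matrix is from [11]. Comparing weighted and unweighted norms of additive functions goes back to Stone [10]. Passing from an $L^2$ bound to a pointwise bound by one more backfitting step is an idea of [6]. Cell counting is standard for local polynomials; see [9]. The cancellation of bilinear terms and the bias order $\eta^4$ were found in [8].

Section 2 defines the estimators and states the results. Section 3 derives the rate of the local additive estimator. Section 4 contains the counterexample and some variants of the setting. The Appendix completes the proofs.

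## 2. Local linear–additive estimation

### 2.1. Brief reviews

Fix $x\in[-1,1]^p$. The penalty $\lambda\ge0$, the half-width $\eta>0$ and the bandwidths $h_1,\dots,h_p$ are deterministic and may depend on $n$. All $h_j$ have the same order $h$. We take $\eta\le2$, since the window is already the whole support when $\eta=2$. The letters $c,C$ denote positive constants that do not depend on $n$. Put

$$U_i=(X_i-x)/\eta,\qquad b_j=h_j/\eta,\qquad b=h/\eta,\qquad m=n\eta^p .$$

The rescaled window is

$$Q=\{u\in[-1,1]^p:\ x+\eta u\in[-1,1]^p\}=Q_1\times\cdots\times Q_p .$$

Each interval $Q_j$ contains $0$ and has length between $1$ and $2$. Sums over $i$ run over the $n_x$ indices with $U_i\in Q$. For a univariate kernel $K$, write

$$K_b(v)=\prod_j b_j^{-1}K(v_j/b_j),\qquad \xi(u,v)=\Big(1,\frac{v_1-u_1}{b_1},\dots,\frac{v_p-u_p}{b_p}\Big)',\qquad \xi_i=\xi(0,U_i).$$

Let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$.

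Under the conditions below and for large $n$, the kernel at $x$ gives no weight to observations outside the window. The usual local linear design matrix at $x$ is therefore

$$A=\frac1m\sum_iK_b(U_i)\xi_i\xi_i'.$$

Set $\hat f=e_0'Ae_0$. The local linear and N-W estimators are $\tilde r_{ll}=e_0'\tilde\beta$ and $\tilde r^{NW}$, where

$$\tilde\beta=A^{-1}\frac1m\sum_iK_b(U_i)\xi_iY_i,\qquad \tilde r^{NW}=\hat f^{-1}\frac1m\sum_iK_b(U_i)Y_i .$$

The local additive estimator is the projection of [5, Section 4.2], that is, local linear smooth backfitting in the window. As in [6], it uses the normalized kernels

$$k_j(t,s)=\frac{K((s-t)/b_j)}{\int_{Q_j}K((s-t')/b_j)\,dt'},\qquad k(u,v)=\prod_jk_j(u_j,v_j).$$

Let $E_j=\operatorname{span}(e_0,e_j)$. Let $\mathscr F_{ad}$ consist of the maps $g(u)=\sum_jg_j(u_j)$ with $g_j\in L^2(Q_j;E_j)$. Define $\tilde g$ as the continuous version of the minimizer over $\mathscr F_{ad}$ of

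$$\int_Q\frac1m\sum_i\{Y_i-\xi(u,U_i)'g(u)\}^2k(u,U_i)\,du .\tag{2.1}$$

The local additive estimator is $\tilde r_{lad}=e_0'\tilde g(0)$.

### 2.2. The two combined estimators

Let $B=n_x^{-1}\sum_iK_b(U_i)\xi_i\xi_i'$. Formulas (2.10) and (2.12) of [5] give the local linear–additive and local N-W-additive estimators as

$$\hat r^{(0)}=e_0'(A+\lambda\eta B)^{-1}\{A\tilde\beta+\lambda\eta B\tilde g(0)\},\qquad \hat r^{NW}=\frac{\hat f\,\tilde r^{NW}+\lambda\eta\,\tilde r_{lad}}{\hat f+\lambda\eta}.\tag{2.2}$$

Lemmas 1 and 2 show that all these estimators exist with probability tending to one.

### 2.3. Asymptotic properties

We assume the following.

(C1) $r$ and $f$ are twice continuously differentiable on $[-1,1]^p$, and $f$ is bounded away from zero there.

(C2) $K$ is a symmetric, Lipschitz continuous probability density with compact support.

(C3) $\sigma^2$ is bounded.

(C4) $b\to0$, $m\to\infty$ and $mb^p/\log m\to\infty$.

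Conditions (C1), (C2) and (C4) are those of [5], with "kernel" read as a probability density and the random count $n_x$ replaced by its order $m$. In place of (C3), [5] lists $E|Y|^\delta<\infty$ for some $\delta>5/2$. Remark 1 shows that this moment condition alone gives our conclusions at almost every $x$, and that it cannot give them at every $x$.

Put $F(v)=f(x+\eta v)$. Let $a$ be the orthogonal projection, in $L^2(Q,F\,dv)$, of $v\mapsto r(x+\eta v)$ onto the additive functions. Section 3.2 shows that $a$ is continuous. Define

$$D=a(0)-r(x),\qquad \tau_n=h^2+\frac1{\sqrt{nh^p}},\qquad \varsigma_n=h^2+\frac1{\sqrt{n\eta^{p-1}h}} .$$

The deterministic quantity $D$ is the bias caused by nonadditivity in the window.

**Theorem 1.** *Assume (C1)–(C4). Let $(\hat r,\tilde r)$ be either $(\hat r^{(0)},\tilde r_{ll})$ or $(\hat r^{NW},\tilde r^{NW})$.*

*(1) If $\lambda\eta\to0$ and $x\in[-1,1]^p$, then $\hat r=\tilde r+O_p(\lambda\eta)$.*

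*(2) If $\lambda\eta$ is bounded and $x\in(-1,1)^p$, then*

$$\hat r=r(x)+O_p(\tau_n)\quad\text{if and only if}\quad\lambda\eta D=O(\tau_n).$$

*(3) If $\lambda\eta\to\infty$ and $x\in[-1,1]^p$, then $\hat r=\tilde r_{lad}+O_p((\lambda\eta)^{-1})$.*

*(4) If $r$ is additive on the window, $\lambda\eta\to\infty$ and $x\in[-1,1]^p$, then*

$$\hat r=r(x)+O_p((\lambda\eta)^{-1})+O_p(\varsigma_n).$$

The next result makes the condition in (2) explicit. It is not used in the proof of the theorem.

**Proposition 1.** *Under (C1), $D=O(\eta^2)$. If also $x\in(-1,1)^p$ and $r$ is four times continuously differentiable, then $D=O(\eta^4)$.*

These results compare with [5] as follows.

(a) Parts (1) and (3) are those of [5]. Part (4) is slightly stronger, as it allows boundary points and needs additivity only on the window.

(b) In [5], the rate in (2) is asserted for $p\le8$ with no condition on $D$. Example 1 refutes that assertion. By Proposition 1, the rate does hold for every $p$ if $\lambda\eta^3=O(\tau_n)$. For four times continuously differentiable $r$, it also holds if $\eta^4=O(\tau_n)$.

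(c) The last case includes the tuning $\eta\asymp n^{-1/(9+p)}$, $h\asymp\eta^2$ of [8]. Then $mb^p\asymp n^{(9-p)/(9+p)}$, so (C4) holds precisely when $p\le8$. This accounts for the restriction on the dimension in [5].

## 3. Theoretical framework

Throughout, $n$ is large. Each $Q_j$ has length at least $1$ and $K$ is symmetric, so

$$K_b(v-u)\le k(u,v)\le2^pK_b(v-u)\qquad(u,v\in Q).\tag{3.1}$$

An average $m^{-1}\sum_i\phi(U_i,Y_i)$ has mean $\int_QE(\phi\mid U=v)F(v)\,dv$. Its variance is at most $m^{-1}\int_QE(|\phi|^2\mid U=v)F(v)\,dv$.

### 3.1. The design matrix

The quadratic part of (2.1) is $\int_Qg'Sg$, where

$$S(u)=\frac1m\sum_ik(u,U_i)\,\xi(u,U_i)\xi(u,U_i)'.$$

**Lemma 1.** *With probability tending to one, $c\le n_x/m\le C$, $cI\le A\le CI$, and $cI\le S(u)\le CI$ for all $u\in Q$.*

*Proof.* Choose a compact interval $J\subset(0,\infty)$ of positive length on which $K\ge c$. Consider the $2^p$ cubes $\prod_j(\pm J)$. For a unit vector $\theta$, the function $|\theta_0+\sum_j\theta_js_j|$ has maximum at least $c$ on each cube, by equivalence of norms. It is $1$-Lipschitz, so it is at least $c/2$ on a subcube of side $\delta_0$, where $\delta_0>0$ depends only on $K$ and $p$.

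Cut $Q$ into equal cells whose $j$th side lies between $\delta_0b_j/4$ and $\delta_0b_j/2$. Each cell count is binomial with mean of order $mb^p$. By Chernoff's inequality, all counts are within a factor $2$ of their means, except with probability at most

$$Cb^{-p}e^{-cmb^p}\le Cm\,e^{-cmb^p}\to0 .$$

Assume that the counts are in this range. Summing them gives the bounds on $n_x$. The support of $k(u,\cdot)$ meets a bounded number of cells, and there $k\le Cb^{-p}$ and $|\xi|\le C$. Hence $S(u)\le CI$.

For each $u\in Q$, the map $s\mapsto(u_j+b_js_j)_j$ sends one of the $2^p$ cubes into $Q$. The image of the subcube chosen for $\theta$ contains a whole cell. On that cell $k(u,\cdot)\ge cb^{-p}$ and $|\theta'\xi(u,\cdot)|\ge c$. Hence $\theta'S(u)\theta\ge c$. Finally, $2^{-p}S(0)\le A\le S(0)$ by (3.1). □

### 3.2. Additive projection

Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{p+1}$ onto $E_j$, and let $\|\cdot\|$ denote Lebesgue $L^2$ norms. The symbol $\int\cdots du_{-j}$ means integration over all coordinates except $u_j$, which is held at $t$. The following lemma is deterministic.

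**Lemma 2.** *Let $M$ be a continuous symmetric matrix function on $Q$ with $cI\le M\le CI$. Let $z:Q\to\mathbb R^{p+1}$ be continuous, and put $z_j(t)=\Pi_j\int z(u)\,du_{-j}$. Then $\int_Q(g'Mg-2g'z)$ has a unique minimizer $g$ in $\mathscr F_{ad}$. Its components can be chosen continuous, with*

$$|g_j(t)|\le C\Big(|z_j(t)|+\sum_l\|z_l\|\Big)\qquad(t\in Q_j).\tag{3.2}$$

*Proof.* For $g\in\mathscr F_{ad}$, move constants into $g_1$ so that $\int e_0'g_j=0$ for $j\ge2$. The summands are then orthogonal in $L^2(Q)$. Thus $\mathscr F_{ad}$ is closed and $\sum_j\|g_j\|^2\le\|g\|^2$. Since $cI\le M\le CI$, there is a unique minimizer, and it satisfies

$$\int_Q\phi'(Mg-z)=0\qquad\text{for all }\phi\in\mathscr F_{ad}.$$

Taking $\phi=g$ gives

$$c\sum_j\|g_j\|^2\le\int_Qg'Mg=\sum_j\int_{Q_j}g_j'z_j .$$

By the Cauchy–Schwarz inequality, $\sum_j\|g_j\|\le C\sum_j\|z_j\|$. Taking $\phi=\phi_j(u_j)$ gives, for almost every $t$,

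$$\Big(\Pi_j\int M\,du_{-j}\Big)g_j(t)=z_j(t)-\sum_{l\ne j}\Pi_j\int M(u)g_l(u_l)\,du_{-j}.\tag{3.3}$$

The operator on the left is continuous in $t$ and at least $cI$ on $E_j$. The sum on the right is continuous in $t$ and bounded by $C\sum_l\|g_l\|$. Solving for $g_j(t)$ gives continuity and (3.2). □

With $M=FI$ and $z=\rho Fe_0$, the minimizer in Lemma 2 is $\alpha e_0$, where $\alpha=\sum_j\alpha_j(v_j)$ is the additive projection of $\rho$ in $L^2(F\,dv)$. Take

$$\rho(v)=r(x+\eta v)-r(x)-\eta\nabla r(x)'v .$$

This function and its derivatives of order at most two are $O(\eta^2)$ uniformly on $Q$. Thus $|\alpha_j|\le C\eta^2$ by (3.2), and (3.3) reads

$$\alpha_j(t)\int F\,dv_{-j}=\int\Big\{\rho(v)-\sum_{l\ne j}\alpha_l(v_l)\Big\}F(v)\,dv_{-j}.\tag{3.4}$$

Only $\rho$ and $F$ depend on $t$ under the integrals. By (C1) we may differentiate twice, which gives $|\alpha_j'|+|\alpha_j''|\le C\eta^2$. Since $a(v)=r(x)+\eta\nabla r(x)'v+\alpha(v)$, we have shown that

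$$|D|\le C\eta^2,\qquad|\partial_j^2a|\le C\eta^2,\qquad\int\{r(x+\eta v)-a(v)\}F(v)\,dv_{-j}=0 .\tag{3.5}$$

### 3.3. The local additive estimator

Define $g^*(u)=(a(u),b_1\partial_1a(u),\dots,b_p\partial_pa(u))'$, which belongs to $\mathscr F_{ad}$.

**Lemma 3.** *Under (C1)–(C4), $\tilde g(0)=g^*(0)+O_p(\varsigma_n)$ for every $x\in[-1,1]^p$. In particular,*

$$\tilde r_{lad}=r(x)+D+O_p(\varsigma_n).\tag{3.6}$$

*Proof.* By (2.1), $\tilde g-g^*$ minimizes $\int_Q(g'Sg-2g'z)$ over $\mathscr F_{ad}$, where

$$z(u)=\frac1m\sum_ik(u,U_i)\,\xi(u,U_i)\{Y_i-\xi(u,U_i)'g^*(u)\}.$$

Wherever $k(u,v)\ne0$, Taylor's formula and (3.5) give

$$|a(v)-\xi(u,v)'g^*(u)|\le C\eta^2b^2=Ch^2 .$$

Now integrate out $u_{-j}$. The vector $\Pi_j\xi(u,v)$ does not depend on $u_{-j}$, and each $k_l(\cdot,v_l)$ integrates to one. Hence

$$z_j(t)=\frac1m\sum_ik_j(t,U_{ij})\Big(e_0+\frac{U_{ij}-t}{b_j}e_j\Big)\{Y_i-a(U_i)+R_j(t,U_i)\},$$

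where $R_j$ is a nonrandom function with $|R_j|\le Ch^2$.

The terms $Y_i-a(U_i)$ contribute mean zero, by the last relation in (3.5). So $|Ez_j(t)|\le Ch^2$. The expression in braces has bounded conditional second moment, so the variance of $z_j(t)$ is at most

$$\frac Cm\int_{Q_j}k_j(t,s)^2\,ds\le\frac C{mb}=\frac{C}{n\eta^{p-1}h}.$$

Therefore $E|z_j(t)|^2\le C\varsigma_n^2$ uniformly in $t$. By Fubini's theorem and Markov's inequality, $|z_j(0)|$ and $\|z_j\|$ are $O_p(\varsigma_n)$. Apply Lemma 2 with $M=S$ on the event of Lemma 1. □

## 4. A counterexample and variants

### 4.1. Nonadditive regression

**Example 1.** Let $p=2$ and $x=0$. Take a uniform design, independent standard normal errors and

$$r(x_1,x_2)=|x_1+x_2|^3+x_1x_2 .$$

This function is twice continuously differentiable. Let $\eta\le1$ and $\lambda=1/\eta$. For independent uniform variables $V_1,V_2$ on $[-1,1]$, the additive projection of a function $\phi$ is

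$$E\phi(v_1,V_2)+E\phi(V_1,v_2)-E\phi(V_1,V_2).$$

It follows that

$$D=\eta^3\big(2E|V_1|^3-E|V_1+V_2|^3\big)=\eta^3\Big(\frac12-\frac45\Big)=-\frac3{10}\eta^3 .$$

Both of the following choices satisfy all the hypotheses of Theorem 1(2) in [5].

(i) Take $\eta=1$ and $h=n^{-1/6}$. Then $D=-3/10$, and (A.3) below shows that neither estimator in (2.2) is consistent.

(ii) Take $\eta=n^{-1/11}$ and $h=\eta^2$, the tuning of [8]. Then $|D|\asymp n^{-6/22}$ while $\tau_n\asymp n^{-7/22}$. The asserted rate fails for both estimators.

The step that fails in [5] is the claim that $\tilde r_{lad}-r(x)=o_p(\tau_n)$ whenever $p\le8$. In case (ii), (3.6) shows that this error has exact order $\eta^3$. Thus the bias bound $O(h^2+\eta^4)$ in Corollary 1 of the preprint version of [8] also needs more than two derivatives. The origin is not among the points excluded there, because $\partial_1\partial_2r(0)=1$.

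### 4.2. Variants of the setting

None of the following remarks is needed for Theorem 1.

**Remark 1 (the variance condition).** The proofs use $\sigma^2$ only through its averages over axis-parallel boxes containing $x$. In Lemma 3, these boxes are a slab for $z_j(0)$ and the window for $\|z_j\|$. In (A.2), the box surrounds the support of the kernel.

If $E|Y|^\delta<\infty$ with $\delta>2$, then $\sigma^2\in L^{\delta/2}([-1,1]^p)$. The strong maximal theorem [3] states that, for a function in $L^q$ with $q>1$, the supremum of such averages is finite almost everywhere. So Theorem 1 holds at almost every $x$ under the moment condition of [5] alone.

It need not hold at every $x$. Conditionally normal errors with $\sigma^2(y)=|y-x|^{-1/4}$ have a finite third moment. Yet the conditional standard deviation of $\tilde r^{NW}$ is then at least $ch^{-1/8}(nh^p)^{-1/2}$ with probability tending to one. This contradicts the rate in (2) for $\lambda=0$ and $h=n^{-1/(4+p)}$.

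**Remark 2 (separate local bandwidths).** Condition (C4) of [5] ties the local bandwidths to $h_j/\eta$. Suppose instead that $B$ and $\tilde g$ use bandwidths $\ell_j/\eta$, where $\ell_j\asymp\ell$, and that both $h$ and $\ell$ satisfy (C4). Compute $\varsigma_n$ with $\ell$. Identity (A.1) is unchanged for $\hat r^{NW}$. For the other estimator,

$$\hat r^{(0)}=e_0'\{\tilde\beta+G(\tilde g(0)-\tilde\beta)\},\qquad G=\lambda\eta(A+\lambda\eta B)^{-1}B .$$

Lemma 1 gives $G=O_p(\lambda\eta)$ and $I-G=O_p((\lambda\eta)^{-1})$, so (1), (3) and (4) follow as in the Appendix.

Now let $x$ be interior and $\lambda\eta$ bounded. By their means and variances, the off-diagonal entries of $A$ and $B$ are $O_p(\gamma_n)$, where

$$\gamma_n=h+\ell+(nh^p)^{-1/2}+(n\ell^p)^{-1/2}.$$

Hence the off-diagonal entries of $G$ are $O_p(\gamma_n)$, and $G_{00}\asymp\lambda\eta$ with probability tending to one. The slope entries of $\tilde g(0)-\tilde\beta$ are $O_p(h+\ell+\tau_n+\varsigma_n)$. Therefore

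$$\hat r^{(0)}-r(x)=G_{00}D+O_p\{\tau_n+\varsigma_n+(h+\ell)\gamma_n\}.$$

In particular, (2) is unchanged when $\ell\asymp h$.

**Remark 3 (unnormalized kernels).** Suppose (2.1) uses $K_b(U_i-u)$ in place of $k(u,U_i)$. Put

$$\omega_j(s)=\int_{Q_j}b_j^{-1}K((s-t)/b_j)\,dt\in[1/2,1],$$

and replace $dv$ by $\prod_j\omega_j(v_j)\,dv$ in all population projections. The factor $\omega_j(t)$ cancels from (3.4). The remaining factors are exactly those produced by integrating out $u_{-j}$ in Lemma 3. Each $\omega_j$ is even when $Q_j=[-1,1]$, so the proof of Proposition 1 also carries over. The constant in Example 1 becomes $-3/10+O(b)$.

**Remark 4 (large windows).** For $\eta>2$, the estimator $\tilde r_{lad}$ is the same as for $\eta=2$, and (A.1) holds with $\kappa\ge c\lambda\eta$. Parts (3) and (4) therefore extend to unbounded $\eta$, provided that (C4) and $\varsigma_n$ are evaluated at $\eta=2$.

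**Remark 5 (the closed formula in [5]).** A display following (2.11) in [5] writes the local additive estimator as an unconstrained weighted least squares fit. Read literally, it gives $\tilde g(0)=\tilde\beta$, so additivity plays no role. The printed parts (1)–(3) then follow at once from (A.1) and (A.2), but part (4) fails. For example, take $p=2$, $r=0$, standard normal errors, $\eta=1$, $\lambda=n$ and $h=n^{-1/5}$. The error has order $n^{-3/10}$ rather than $n^{-2/5}$. Thus neither reading makes all four printed statements true.

## Appendix. Proofs

**Proof of Theorem 1.** Since $B=(m/n_x)A$, both formulas in (2.2) reduce to

$$\hat r=(1-w)\,\tilde r+w\,\tilde r_{lad},\qquad w=\frac{\kappa}{1+\kappa}.\tag{A.1}$$

Here $\kappa=\lambda\eta\,m/n_x$ for $\hat r^{(0)}$ and $\kappa=\lambda\eta/\hat f$ for $\hat r^{NW}$. On the event of Lemma 1, $c\lambda\eta\le\kappa\le C\lambda\eta$ in both cases.

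Let $\beta=(r(x),h_1\partial_1r(x),\dots,h_p\partial_pr(x))'$. Then

$$A(\tilde\beta-\beta)=\frac1m\sum_iK_b(U_i)\xi_i(Y_i-\xi_i'\beta),\qquad\hat f\{\tilde r^{NW}-r(x)\}=\frac1m\sum_iK_b(U_i)\{Y_i-r(x)\}.$$

Both averages have variance $O(1/(mb^p))=O(1/(nh^p))$. By Taylor's formula, the first has mean $O(h^2)$ and the second has mean $O(h)$. At an interior point the second mean is also $O(h^2)$, because $K$ is symmetric and $(r-r(x))f$ is twice continuously differentiable. Lemma 1 now gives

$$\tilde\beta-\beta=O_p(\tau_n),\qquad\tilde r^{NW}-r(x)=\begin{cases}O_p(\tau_n),&x\in(-1,1)^p,\\ O_p(h+\tau_n),&x\in[-1,1]^p.\end{cases}\tag{A.2}$$

By (A.2), (3.5) and (3.6), $\tilde r_{lad}-\tilde r=O_p(1)$ at every $x$.

(1) By (A.1), $\hat r-\tilde r=w(\tilde r_{lad}-\tilde r)$, and $w=O_p(\lambda\eta)$.

(2) Since $h\le\eta$ eventually, $\varsigma_n\le\tau_n$. Inserting (3.6) and (A.2) into (A.1) gives

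$$\hat r-r(x)=wD+O_p(\tau_n).\tag{A.3}$$

As $\lambda\eta$ is bounded, $c\lambda\eta\le w\le C\lambda\eta$ with probability tending to one. Since $D$ is deterministic, $wD=O_p(\tau_n)$ if and only if $\lambda\eta D=O(\tau_n)$.

(3) By (A.1), $\hat r-\tilde r_{lad}=(1-w)(\tilde r-\tilde r_{lad})$, and $1-w=O_p((\lambda\eta)^{-1})$.

(4) An additive function is its own projection, so $D=0$. Combine (3) with (3.6). □

**Proof of Proposition 1.** The first bound is in (3.5). It implies the second when $\eta$ is bounded below, so we may assume that $Q=[-1,1]^p$.

Subtract from $r(x+\eta v)$ the constant, linear and pure quadratic terms of its Taylor expansion, and call the result $\rho$. The subtracted terms are additive, so $D$ is the value at $0$ of the additive projection of $\rho$ in $L^2(F\,dv)$. Expanding $r$ and $f$ gives, uniformly on $Q$,

$$\rho F/f(x)=\eta^2q+\eta^3s+O(\eta^4),\qquad q(v)=\sum_{j<l}\partial_j\partial_lr(x)\,v_jv_l ,$$

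where $s$ is a homogeneous cubic polynomial that does not depend on $\eta$.

Let $\bar s$ be the additive projection of $s$ under Lebesgue measure on $Q$. It is an odd polynomial, so $\bar s(0)=0$. Since $F/f(x)=1+O(\eta)$,

$$(\rho-\eta^3\bar s)F/f(x)=\eta^2q+\eta^3(s-\bar s)+O(\eta^4).$$

Both $q$ and $s-\bar s$ integrate to zero over $v_{-j}$, for every $j$ and every $v_j$. Apply Lemma 2 with $M=FI$ and $z=(\rho-\eta^3\bar s)Fe_0$. All the $z_j$ are uniformly $O(\eta^4)$, so $D=D-\eta^3\bar s(0)=O(\eta^4)$. □

## References

[1] M. Hiabu, E. Mammen, J.T. Meyer, Local linear smoothing in additive models as data projection, arXiv:2201.10930, 2022.

[2] J.M. Jeon, Y.K. Lee, E. Mammen, B.U. Park, Locally polynomial Hilbertian additive regression, Bernoulli 28 (2022) 2034–2066.

[3] B. Jessen, J. Marcinkiewicz, A. Zygmund, Note on the differentiability of multiple integrals, Fund. Math. 25 (1935) 217–234.

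[4] D. Kim, C. Choi, Simultaneous inference for additive regression, arXiv:2610.41442, 2026.

[5] L. Lin, Y. Song, Z. Liu, Local linear–additive estimation for multiple nonparametric regressions, J. Multivariate Anal. 123 (2014) 252–269.

[6] E. Mammen, O. Linton, J. Nielsen, The existence and asymptotic properties of a backfitting projection algorithm under weak conditions, Ann. Statist. 27 (1999) 1443–1490.

[7] E. Mammen, J.S. Marron, B.A. Turlach, M.P. Wand, A general projection framework for constrained smoothing, Statist. Sci. 16 (2001) 232–248.

[8] J. Park, B. Seifert, Local additive estimation, J. R. Stat. Soc. Ser. B 72 (2010) 171–191. Preprint version: arXiv:0806.0612.

[9] C.J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982) 1040–1053.

[10] C.J. Stone, Additive regression and other nonparametric models, Ann. Statist. 13 (1985) 689–705.

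[11] M. Studer, B. Seifert, T. Gasser, Nonparametric regression penalizing deviations from additivity, Ann. Statist. 33 (2005) 1295–1329.
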